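# Sharp Bounds on Strong Familywise Error after Complete-Null Calibration in Active-Count-Coupled Multi-Arm Efficacy–Toxicity Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-arm dose-screening trial, the boundaries applied to one arm may depend on the number of arms still active. The familywise error rate (FWER) of such a design need not be largest under the complete null, although the reported excess is small. We ask how large it can be. For monotone $K$-arm designs with a common decision table and simultaneous analyses, we bound the FWER at every configuration in terms of the complete-null level $\alpha$. The bound is an explicit function of beta quantiles and does not involve the number of stages or the sample sizes. When one endpoint is monitored, it is sharp for every $K$ and $\alpha$. When both efficacy and toxicity are monitored, the worst-case strong FWER is exactly $\alpha^{1/K}$ whenever $\alpha^{1/K}\le K/(2^K-2)$, and it is $1-\exp\{-K/e+O(\sqrt K)\}$ for fixed $\alpha$. Thus the worst case for three arms calibrated at 0.10 is 0.464. For up to five arms, complete-null calibration guarantees strong control at 0.10 if and only if its level is at most $10^{-K}$. We also show that every boundary class in the known finite reduction is uniquely least favourable for some design.

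## 1 Introduction

Randomized dose-optimization trials often follow several doses through a sequence of interim analyses and drop those that appear ineffective or toxic. Mulier et al. (2024) proposed monitoring thresholds that become stricter as arms are dropped. This active-count coupling helps to retain several good doses together. It also allows a promising dose to protect an inadmissible one, because an arm that stays in the trial keeps the boundaries lenient for the others.

Kojima, Sunami and Takeda (2026) showed that the strong FWER of a monotone coupled design is a maximum over finitely many boundary configurations. They also found a five-dose design whose strong FWER, 0.0956, exceeds its largest complete-null FWER, 0.0938. An excess of this size would rarely matter. It is therefore natural to ask whether control under the complete null always gives nearly the same strong control and, if not, what it does guarantee. For general multiple tests it guarantees nothing: a procedure that rejects every hypothesis whenever a global test rejects can have strong FWER close to one.

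Earlier work compares weak and strong control for particular procedures. Hayter (1986) found the maximum FWER of Fisher's least significant difference test. Romano and Shaikh (2006) studied the rescaling of step-up critical values needed for error control under arbitrary dependence. In multistage trials, Magirr, Jaki and Whitehead (2012) proved that the complete null is least favourable for their generalized Dunnett test. Greenstreet et al. (2025) showed that this can fail for all-pairwise designs with binding boundaries. Takeda, Yimer and Kojima (2026) bounded the mixed-configuration error of an enrichment design through its futility rule. We know of no previous result that determines the largest strong FWER compatible with a given complete-null level over a class of coupled designs.

We obtain such results by replacing the whole data path of each arm with one uniform variable. This is an adaptation of the threshold construction of Sellke (1983) for epidemics; see also Ball (1986). Adding null arms to a trial then becomes a change of measure on uniform order statistics, and the Neyman–Pearson argument identifies the extremal design. Two further arguments handle trials in which efficacy-null and toxicity-null arms occur together.

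Section 2 gives the framework and the results. Section 3 evaluates the bounds for two to five doses, Section 4 gives an explicit three-dose design, and Section 5 discusses scope and open cases. Complete proofs follow in the Supplementary Material.

## 2 Methods

### 2.1 Trial framework and error criteria

There are $K\ge2$ arms. Each patient has a binary efficacy outcome and a binary toxicity outcome. Patients are independent, and those on arm $k$ share an arbitrary joint law $\pi_k$ with margins $p_{E,k}$ and $p_{T,k}$. Fix $\phi_E,\phi_T\in(0,1)$. Arm $k$ is *inadmissible* if $p_{E,k}\le\phi_E$ or $p_{T,k}\ge\phi_T$, and *promising* otherwise.

**Assumption 1.** A design has the following properties.

1. All arms start together, and active arms are analysed simultaneously at per-arm sample sizes $n_1<\dots<n_J=N$.
2. If $m$ arms are active just before analysis $j$, an active arm is dropped unless its cumulative counts $(x_E,x_T)$ lie in a fixed region $\mathcal R_j(m)$. The regions are the same for all arms.
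3. Membership of $\mathcal R_j(m)$ is preserved by increasing $x_E$, decreasing $x_T$ or increasing $m$.

This is the class of Kojima et al. (2026) with common tables and simultaneous analyses, as in their numerical study. An arm is *retained* if it passes all $J$ analyses. The FWER is the probability of retaining at least one inadmissible arm.

For a given design, let $S$ be the supremum of the FWER over all configurations. Let $W$ be its supremum over the complete-null configurations, in which every arm is inadmissible. For $\alpha\in(0,1)$ we study
$$
\Sigma_K(\alpha)=\sup\{S:\ \text{the design satisfies Assumption 1 and } W\le\alpha\}.
$$
The supremum ranges over all $J$, sample sizes and regions. We define $\Sigma_{K,\nu}(\alpha)$ in the same way, using only configurations with exactly $\nu$ inadmissible arms.

Following Kojima et al., let $L_E$, $L_T$ and $A$ be the laws with $(p_E,p_T)$ equal to $(\phi_E,0)$, $(1,\phi_T)$ and $(1,0)$. Write $F(r,s)$ for the FWER when $r$ arms have law $L_E$, $s$ arms have law $L_T$, and the remaining $a=K-r-s$ arms have law $A$.

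### 2.2 Threshold representation

Put $\mathcal R_j(0)=\varnothing$. For a law $\pi$ and numbers $d_1,\dots,d_j\in\{0,\dots,K\}$, let
$$
\Lambda_j^\pi(d_1,\dots,d_j)=\mathbb P_\pi\{\text{the counts at } n_i \text{ lie outside } \mathcal R_i(K-d_i)\text{ for some } i\le j\}.
$$
This is a single-arm probability. It is nondecreasing in each $d_i$, and it does not decrease when the sequence is extended.

In the *threshold system*, each arm receives an independent uniform variable $V_k$ on $(0,1)$. Starting from $d_1=0$, arm $k$ has been dropped by analysis $j$ if
$$
V_k\le\Lambda_j^{\pi_k}(d_1,\dots,d_j),
$$
and $d_{j+1}$ is the number of such arms. The recursion also makes sense with fewer than $K$ arms. The *$(r,s)$-system* has $r$ arms of type $L_E$, $s$ arms of type $L_T$ and no others.

**Lemma 1.** Under Assumption 1 the following hold.

(a) The vector of dropping times has the same law in the trial and in the $K$-arm threshold system.

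(b) Lowering any $V_k$ can only enlarge the set of arms dropped by each analysis.

(c) $F(r,s)$ is the probability that the $(r,s)$-system retains an arm.

(d) A configuration with $r$ arms satisfying $p_E\le\phi_E$ and $s$ other inadmissible arms has FWER at most $F(r,s)$. Hence $W=\max_{r+s=K}F(r,s)$ and $S=\max_{1\le r+s\le K}F(r,s)$.

Part (d) is the finite-boundary reduction of Kojima et al. The lemma is proved in Section S1.

### 2.3 A sharp bound at each number of inadmissible arms

For $a\ge0$ and $r\ge1$, let $b_{a,r}$ be the $\alpha$-quantile of the $\mathrm{Beta}(a+1,r)$ distribution. Define
$$
\psi_{K,\nu}(\alpha)=1-(1-b_{K-\nu,\nu})^\nu,\qquad
\Psi_K(\alpha)=\max_{1\le\nu\le K}\psi_{K,\nu}(\alpha).
$$
In particular, $\psi_{K,1}(\alpha)=\alpha^{1/K}$ and $\psi_{K,K}(\alpha)=\alpha$.

**Theorem 1.** If a design satisfies Assumption 1 and $W\le\alpha$, then, with $a=K-r-s$,
$$
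F(r,s)\le1-(1-b_{a,r})^r(1-b_{a,s})^s, \tag{1}
$$
where a factor with exponent zero is one. For every $1\le\nu\le K$, the supremum of $F(\nu,0)$ over these designs is exactly $\psi_{K,\nu}(\alpha)$, and the same holds for $F(0,\nu)$. Two-stage designs approach both suprema.

**Corollary 1.** Suppose that efficacy is the only endpoint, so that the null hypothesis is $p_E\le\phi_E$ and the regions depend only on $x_E$. For every $K$ and $\alpha$, the supremum of the strong FWER over designs with complete-null FWER at most $\alpha$ is $\Psi_K(\alpha)$.

Both statements are proved in Sections S2 and S3.

**Remark 1.** The extremal design applies a lenient interim test. It imposes a strict final test only if at least $\nu$ arms have been dropped. With many null arms this usually happens, whereas with $\nu$ null arms it happens only when none is left. The inflation does not depend on the degenerate law $A$: the same limit occurs with any fixed promising laws, and those arms are retained with probability tending to one.

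### 2.4 The calibration level needed for strong control

When both null types are present, (1) alone does not determine the worst case. A separate inequality for two inadmissible arms supplies what is missing.

**Theorem 2.** If a design satisfies Assumption 1 and $W\le\alpha$, then
$$
F(r,s)^{K-1}\le\frac{2^K-2}{K}\,\alpha\qquad\text{whenever } r+s=2. \tag{2}
$$
Moreover, $\Sigma_K(\alpha)\ge\alpha^{1/K}$ for all $\alpha$, and
$$
\Sigma_K(\alpha)=\alpha^{1/K}\qquad\text{whenever}\qquad\alpha^{1/K}\le\frac{K}{2^K-2}. \tag{3}
$$

The range in (3) covers every $\alpha$ when $K=2$, and $\alpha\le1/8$ when $K=3$.

**Corollary 2.** Let $\varepsilon\in(0,1)$ satisfy $\varepsilon\le K/(2^K-2)$. Complete-null control at level $\alpha$ implies strong control at level $\varepsilon$ for every design satisfying Assumption 1 if and only if $\alpha\le\varepsilon^K$.

The proofs are in Section S4. That section also shows that, as $K\to\infty$, the limit $K/(2^K-2)$ in (3) cannot be enlarged by more than a factor $2+o(1)$.

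Restricting the design to a smooth parametric family need not help. The rule of Mulier et al. (2024), in the form used by Kojima et al., drops an arm when the posterior probability of $p_E\le\phi_E$, or that of $p_T\ge\phi_T$, exceeds
$$
C(n,m)=1-\Bigl(1-\frac{\lambda}{K+1-m}\Bigr)\Bigl(\frac nN\Bigr)^\gamma,\qquad 0<\lambda<1,\quad\gamma>0. \tag{4}
$$

**Proposition 1.** Fix any Dirichlet prior. Over the designs (4) with $W\le\alpha$, with $\lambda$, $\gamma$ and the analysis schedule free, the supremum of $S$ is at least $\alpha^{1/K}$. It equals $\alpha^{1/K}$ in the range (3).

Section S5 contains the proof.

### 2.5 Many arms and mixed configurations

Inequality (1) pays separately for the two null types. The next result shows that the second type costs nothing at the leading exponential order.

**Theorem 3.** For each $\alpha\in(0,1)$ there is a constant $C=C(\alpha)$ such that, for all $K\ge2$ and $1\le\nu\le K$,
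$$
\Bigl(\frac\nu K\Bigr)^\nu e^{-C\sqrt\nu}\le1-\Sigma_{K,\nu}(\alpha)\le\Bigl(\frac\nu K\Bigr)^\nu e^{C\sqrt\nu}. \tag{5}
$$
Consequently,
$$
\Sigma_K(\alpha)=1-\exp\{-K/e+O(\sqrt K)\},
$$
and any $\nu$ maximizing $\Sigma_{K,\nu}(\alpha)$ satisfies $\nu/K\to1/e$.

The proof, in Section S6, varies the composition of the complete null until the two null types are comparably easy to eliminate. For a given $K$, however, mixed configurations can matter.

**Proposition 2.** (a) For every $\alpha$,
$$
\Sigma_4(\alpha)\ge1-(1-\alpha^{1/3})^{3/2}.
$$
In particular, $\Sigma_4(0.10)>\Psi_4(0.10)$.

(b) Each of the $K(K+3)/2$ pairs $(r,s)$ with $1\le r+s\le K$ is the unique maximizer of $F$ for some design with at most four analyses.

Part (b) shows that no class can be omitted from the verification list of Kojima et al. without a further assumption on the design. The constructions are in Section S7.

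## 3 Numerical evaluation

Table 1 evaluates the results at level 0.10. The entries come from the formulas above and the design in Section S7, without simulation. For $K=4$ the upper endpoint comes from (2), and for $K=5$ it comes from (1) at $(r,s)=(1,1)$. The bounds for all other classes are smaller.

**Table 1.** Worst-case strong FWER after complete-null calibration at 0.10, and the largest complete-null level that guarantees strong control at 0.10.

| $K$ | One endpoint, $\Psi_K(0.10)$ | Two endpoints, $\Sigma_K(0.10)$ | Required complete-null level |
|---|---|---|---|
| 2 | 0.316 | 0.316 | $10^{-2}$ |
| 3 | 0.464 | 0.464 | $10^{-3}$ |
| 4 | 0.562 | between 0.607 and 0.705 | $10^{-4}$ |
| 5 | 0.659 | between 0.717 and 0.809 | $10^{-5}$ |

With one endpoint, the worst case has one inadmissible arm for $K\le4$ and two for $K=5$.

## 4 A three-dose illustration

Large inflation can occur at ordinary sample sizes. Take $K=3$ and $\phi_E=\phi_T=0.20$, with analyses at 25 and 45 patients per arm. These are the reference values and the first and last analysis sizes in the clinical illustration of Kojima et al.

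At the interim analysis, require $x_E\ge6$ and $x_T\le4$. At the final analysis, impose no further requirement if all three arms are active. Otherwise require $x_E\ge17$ and $x_T\le2$. This design satisfies Assumption 1.

An arm passes the interim analysis with probability 0.383 under $L_E$ and 0.421 under $L_T$. Under either law, its counts at 45 patients meet the strict final requirement with probability below 0.0046. Hence
$$
W\le0.421^3+3(0.0046)<0.089,\qquad S\ge F(0,1)>0.42.
$$
Theorem 2 shows that no design with $W\le0.10$ has $S>0.465$. If the two promising doses each pass the interim analysis with probability 0.9, the $L_T$ dose is still retained with probability at least 0.34.

## 5 Discussion

Under active-count coupling, complete-null control gives a definite but weak guarantee. In the range (3), the level needed to ensure strong control without examining the table is the $K$th power of the target. Calibration at that level would be impractical, so direct verification of the mixed configurations is needed in general.

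These are worst-case statements. The extremal two-stage tables change abruptly between rows, and Proposition 1 uses extreme tuning parameters and schedules. They do not suggest that the designs of Kojima et al. have large error. They show that the small excess in those designs is a property of the selected tables and does not follow from monotonicity.

We have not determined $\Sigma_K(\alpha)$ exactly for two endpoints outside the range (3). Proposition 2 shows that the one-endpoint formula can fail there. Our upper bounds also use independent arms, simultaneous analyses and a common table. Shared controls and asynchronous analyses remain open. With arm-specific tables there is no nontrivial bound: test arm 1 strictly at the first analysis, and test the others strictly at the second only if an arm has been dropped. As the sample sizes grow, $W\to0$ and $S\to1$.

## Supplementary Material

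We use Harris's (1960) inequality in the following form: two events that are both decreasing in finitely many independent real random variables are nonnegatively correlated.

### S1 Proof of Lemma 1

(a) Fix $t\in\{1,\dots,J+1\}^K$, where $t_k=J+1$ means retention, and put $d_j=\#\{k:t_k<j\}$. By induction on $j$, the trial has dropping times $t$ exactly when each arm $k$, judged against the fixed regions $\mathcal R_j(K-d_j)$, first fails at $t_k$. The arms are independent, so this event has probability
$$
\prod_{k=1}^K\bigl(\Lambda^{\pi_k}_{t_k}-\Lambda^{\pi_k}_{t_k-1}\bigr).
$$
Here the $\Lambda$'s are evaluated along $d$, with $\Lambda_0=0$ and $\Lambda_{J+1}=1$. The same induction gives the same product in the threshold system.

(b) Compare two systems, the second having smaller values $V_k$ or pointwise larger functions $\Lambda^{\pi_k}$. Suppose that $d_1,\dots,d_j$ are at least as large in the second system. Then so are its thresholds at analysis $j$. Its dropped set therefore contains that of the first system, and its $d_{j+1}$ is at least as large. Induction proves this comparison, which includes (b).

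(c) An arm with law $A$ has counts $(n_j,0)$ and passes every nonempty region. If the region in force is empty, all active arms are dropped at once. The fate of the null arms is thus unchanged if the $A$ arms are treated as never dropped. The argument for (a), applied to the null arms alone, gives (c).

(d) An arm with $p_E\le\phi_E$ can be coupled, patient by patient, to an $L_E$ arm with at least the same responses and no toxicities. Hence $\Lambda^\pi\ge\Lambda^{L_E}$. Similarly, $p_T\ge\phi_T$ implies $\Lambda^\pi\ge\Lambda^{L_T}$. Omitting a promising arm amounts to replacing its $\Lambda$ by zero. Now apply the comparison in (b). ∎

### S2 Proof of the bound in Theorem 1

Fix $(r,s)$. An outcome of the $(r,s)$-system is specified by the sorted values of its $L_E$ arms and the sorted values of its $L_T$ arms. Let $D_E$ be the set of outcomes in which all $L_E$ arms are dropped, and define $D_T$ likewise. If a type is absent, its set is the whole space. Both sets are decreasing by Lemma 1(b). With $D=D_E\cap D_T$, we have $1-F(r,s)=\mathbb P(D)$.

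Take two independent sequences of independent uniform variables, one for each type. For $x\ge r$ and $y\ge s$, let $Z_{x,y}$ consist of the $r$ smallest of the first $x$ values of type $L_E$ and the $s$ smallest of the first $y$ values of type $L_T$.

**Lemma S1.** Suppose that $x+y=K$ and that all arms of the $(x,y)$-system are dropped. Then $Z_{x,y}\in D_E\cup D_T$. If $y=s$, then $Z_{x,y}\in D_E$. If $x=r$, then $Z_{x,y}\in D_T$.

*Proof.* Claims about an absent type are trivial. For the first assertion, let $j$ be the first analysis by which at least $r$ arms of type $L_E$, or at least $s$ of type $L_T$, have been dropped. Within a type, arms are dropped in increasing order of $V_k$. So every arm dropped before $j$ belongs to $Z_{x,y}$.

By induction, the full system and the $(r,s)$-system with values $Z_{x,y}$ have the same $d_1,\dots,d_j$. They therefore have the same thresholds at analysis $j$, by which the smaller system has lost all arms of one type.

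If $y=s$, let $j$ instead be the first analysis by which $r$ arms of type $L_E$ have been dropped. Every $L_T$ arm belongs to $Z_{x,y}$, so the same argument gives $D_E$. The case $x=r$ is symmetric. ∎

The $r$ smallest of $x$ uniform variables have density $\{x!/(x-r)!\}(1-v_r)^{x-r}$ on $0<v_1<\dots<v_r<1$. Relative to the case $x=r$, the density is
$$
\ell_{x,r}(v_r)=\binom xr(1-v_r)^{x-r}. \tag{S1}
$$

Suppose that $r\ge1$, and write $\ell=\ell_{r+a,r}$. Let $h(v)$ be the conditional probability of $D_E$ in the $(r,s)$-system, given that its sorted $L_E$ values are $v$. Write $\mathbb E_0$ for expectation over $r$ sorted uniform variables. The configuration $(r+a,s)$ is a complete null, so Lemma S1 gives
$$
\mathbb E_0[\ell h]=\mathbb P(Z_{r+a,s}\in D_E)\ge1-\alpha.
$$

Put $q=1-b_{a,r}$ and $h_0=\mathbf 1\{v_r\le q\}$. One minus the $r$th smallest of $r+a$ uniform variables has law $\mathrm{Beta}(a+1,r)$. Hence $\mathbb E_0[\ell h_0]=1-\alpha$. Since $\ell$ is nonincreasing and $0\le h\le1$,
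$$
(h-h_0)\{\ell(q)-\ell(v_r)\}\ge0.
$$
It follows that
$$
\ell(q)\,\mathbb E_0[h-h_0]\ge\mathbb E_0[\ell(h-h_0)]\ge0.
$$
Thus $\mathbb P(D_E)=\mathbb E_0h\ge q^r$. Similarly, $\mathbb P(D_T)\ge(1-b_{a,s})^s$. Harris's inequality gives $\mathbb P(D)\ge\mathbb P(D_E)\mathbb P(D_T)$, which is (1). ∎

### S3 Sharpness in Theorem 1 and proof of Corollary 1

For $p\in(0,1)$, define the following requirements at sample size $n_j$, where $\Phi$ is the standard normal distribution function:
$$
\begin{aligned}
\text{efficacy gate of level } p:&\quad x_E\ge n_j\phi_E+\Phi^{-1}(1-p)\sqrt{n_j\phi_E(1-\phi_E)},\\
\text{toxicity gate of level } p:&\quad x_T\le n_j\phi_T-\Phi^{-1}(1-p)\sqrt{n_j\phi_T(1-\phi_T)}.
\end{aligned}
$$
The *strict* gates are $x_E\ge n_j\phi_E+n_j^{2/3}$ and $x_T\le n_j\phi_T-n_j^{2/3}$.

Let $n_j\to\infty$. An $L_E$ arm passes the efficacy gate of level $p$ with probability tending to $p$, and the strict efficacy gate with probability tending to zero. It passes each toxicity gate with certainty once $n_j$ is large. The symmetric statements hold for $L_T$. Any fixed promising law passes each gate with probability tending to one.

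**Design I**, with parameters $(\nu,u,v)$, has $n_1=n$ and $n_2=2n$.

- Analysis 1 applies the efficacy gate of level $u$ and the toxicity gate of level $v$.
- Analysis 2 applies both strict gates if at least $\nu$ arms have been dropped, and imposes no requirement otherwise.

This design satisfies Assumption 1. Take $u=v=p<b_{K-\nu,\nu}$ and let $n\to\infty$. At each complete-null boundary configuration, the FWER tends to
$$
\mathbb P\{\mathrm{Bin}(K,p)\ge K-\nu+1\}=\mathbb P\{\mathrm{Beta}(K-\nu+1,\nu)\le p\}<\alpha.
$$
By Lemma 1(d), $W\le\alpha$ for large $n$. When $r+s=\nu$, an error occurs exactly when some null arm passes analysis 1. Hence $F(r,s)\to1-(1-p)^\nu$. Letting $p\uparrow b_{K-\nu,\nu}$ proves sharpness.

With efficacy alone, only the classes $(r,0)$ occur. For these classes, Section S2 uses only $F(K,0)\le\alpha$. Design I without its toxicity gates gives the matching lower bound. This proves Corollary 1. ∎

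### S4 Proofs of Theorem 2 and Corollary 2

**Proof of (2).** The pairs of arms that produce an error have the nested structure of a threshold graph (Chvátal and Hammer, 1977). We construct this structure directly.

For $i=1,\dots,J+1$, let $d^{(i)}$ be the sequence $d_j=\mathbf 1\{j>i\}$. It describes a trial in which just one arm is dropped, at analysis $i$, with $i=J+1$ meaning that none is dropped. For each arm $k$, define:

- $\tau_k$, the analysis at which it is dropped along the all-zero sequence, or $J+1$ if there is none;
- $\sigma_k$, the least $i$ with $V_k>\Lambda_J^{\pi_k}(d^{(i)})$, or $\infty$ if there is none.

By monotonicity, arm $k$ survives along $d^{(i)}$ exactly when $i\ge\sigma_k$. Also, $\sigma_k<\infty$ exactly when $\tau_k=J+1$. With further independent uniform variables $\xi_k$, put
$$
\kappa_k=\sigma_k+\xi_k,\qquad
\theta_k=\begin{cases}\tau_k+1,&\tau_k\le J,\\ \kappa_k,&\tau_k=J+1.\end{cases}
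$$
Write $k\succ l$ if $\kappa_k<\theta_l$. Three facts hold almost surely.

1. *The relations $k\succ l$ and $l\succ k$ are incompatible.* Together they would make both $\kappa$'s finite. Then $\theta=\kappa$ for both arms, a contradiction.
2. *If $k\succ l$ for all $k\ne l$, every arm other than $l$ is retained.* If $\tau_l=J+1$, all $\kappa$'s are finite and no arm is dropped. Otherwise $\sigma_k\le\tau_l$ for all $k\ne l$, and induction shows that the realized sequence is $d^{(\tau_l)}$.
3. *If a two-arm system retains an arm, one of its arms is $\succ$ the other.* Suppose that $k$ is retained and $l$ is the other arm. The realized sequence is $d^{(\tau_l)}$, so $\sigma_k\le\tau_l$. If $\tau_l\le J$, this gives $k\succ l$. Otherwise the two $\kappa$'s are finite and distinct, and $\theta=\kappa$ for both arms.

Let the two null arms have types $g,h\in\{L_E,L_T\}$, possibly equal, and let $F$ be the corresponding FWER. Put $G(t)=\mathbb P_g(\kappa<t)$ and $H(t)=\mathbb P_h(\kappa<t)$. Both functions are nondecreasing. Let $\theta_g$ and $\theta_h$ be independent copies of $\theta$ for the two types. Fact 3 gives
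$$
F\le\mathbb E[X+Y],\qquad X=G(\theta_h),\quad Y=H(\theta_g).
$$

Consider the complete null with $x$ arms of type $g$ and $K-x$ of type $h$, where $1\le x\le K-1$. By fact 1, the events in fact 2 are disjoint for different $l$. Therefore
$$
\alpha\ge x\,\mathbb E\bigl[(G^{x-1}H^{K-x})(\theta_g)\bigr]+(K-x)\,\mathbb E\bigl[(G^{x}H^{K-x-1})(\theta_h)\bigr].
$$
Multiply by $\binom Kx/K$ and sum over $x$. With $Q(u,v)=(u+v)^{K-1}-u^{K-1}$, the binomial theorem gives
$$
\frac{2^K-2}{K}\,\alpha\ge\mathbb E\bigl[Q(G(\theta_g),Y)+Q(H(\theta_h),X)\bigr].
$$
The function $Q$ is nondecreasing in $u\ge0$. If $\theta_g\le\theta_h$, then $H(\theta_h)\ge Y$, and the integrand is at least
$$
Q(0,Y)+Q(Y,X)=(X+Y)^{K-1}.
$$
The other case is symmetric. Jensen's inequality now proves (2).

**Proof of (3) and Corollary 2.** The lower bound $\Sigma_K(\alpha)\ge\alpha^{1/K}$ is Theorem 1 with $\nu=1$. For the upper bound, put $\varepsilon=\alpha^{1/K}\le K/(2^K-2)$ and $\nu=r+s$. We show that $F(r,s)\le\varepsilon$.

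For $\nu=1$ this is (1), for $\nu=2$ it follows from (2), and for $\nu=K$ it follows from $\alpha\le\varepsilon$. Suppose that $3\le\nu\le K-1$, so that $K\ge4$. The law $\mathrm{Beta}(a+1,r)$ decreases stochastically in $r$, so $b_{a,r}\le\alpha^{1/(a+1)}$. Thus (1) gives
$$
F(r,s)\le\nu\,\alpha^{1/(K-\nu+1)}=\varepsilon\cdot\nu\,\varepsilon^{(\nu-1)/(K-\nu+1)}.
$$
Since $\nu^{1/(\nu-1)}\le\sqrt3$ and $K-\nu+1\le K-2$, the right side is at most $\varepsilon$ provided that $\varepsilon\le3^{-(K-2)/2}$. This condition holds because, for $K\ge4$,
$$
K\Bigl(\frac{\sqrt3}{2}\Bigr)^K\le\frac1{e\log(2/\sqrt3)}<2.6<3(1-2^{1-K}),
$$
which rearranges to $K/(2^K-2)<3^{-(K-2)/2}$. This proves (3).

Corollary 2 follows from (3) at level $\varepsilon^K$ and from the lower bound. ∎

**The range in (3).** Fix $\delta>0$ and, for large $K$, put $\eta=(2+\delta)K2^{-K}$. Define $b\in(0,1)$ by $b(2-b)=\eta$, and let $\alpha=\mathbb P\{\mathrm{Bin}(K,b)\ge K-1\}$. Then $\psi_{K,2}(\alpha)=\eta$. Since $Kb\to0$,
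$$
\alpha\le Kb^{K-1}=K\eta^{K-1}(2-b)^{1-K}=\Bigl\{\frac2{2+\delta}+o(1)\Bigr\}\eta^K.
$$
For large $K$, therefore, $\alpha^{1/K}<\eta\le\Sigma_K(\alpha)$. The identity in (3) thus fails at a point with $\alpha^{1/K}<(2+\delta)K2^{-K}$.

### S5 Proof of Proposition 1

The rule (4) satisfies Assumption 1, because beta posteriors are stochastically monotone in the counts and $C(n,m)$ increases with $m$.

Fix $p<\alpha^{1/K}$ and an integer $J$. Take $\lambda=p^{1/J}$, $n_j=n^j$ and $\gamma=1/n$, and let $n\to\infty$. Then $C(n_j,K-d)\to\lambda/(1+d)$.

Under $L_E$, the standardized response counts at the $J$ analyses converge jointly to independent standard normal variables, because $n_j/n_{j+1}\to0$. By the normal approximation to the beta posterior, the posterior probabilities of $p_E\le\phi_E$ converge to independent uniform variables. Those of $p_T\ge\phi_T$ tend to zero. The situation under $L_T$ is symmetric.

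In the limit, therefore, an active null arm passes analysis $j$ with conditional probability $\lambda/(1+d_j)$, independently of the other arms. In particular, $F(1,0)\to\lambda^J=p$.

Put $L=\lfloor\sqrt J\rfloor$. An error under a complete null requires one of two events. Either no arm is dropped in the first $J-L$ analyses, or some arm passes each of the last $L$ analyses with $d_j\ge1$. Hence
$$
\limsup_{n\to\infty}W\le p^{K(J-L)/J}+K2^{-L}.
$$
For large $J$ this is less than $\alpha$. Letting $p\uparrow\alpha^{1/K}$ proves the lower bound, and Theorem 2 gives equality in the range (3). ∎

### S6 Proof of Theorem 3

**Upper bound in (5).** By Theorem 1, $1-\Sigma_{K,\nu}(\alpha)\le q^\nu$, where $q=1-b_{K-\nu,\nu}$ solves $\mathbb P\{\mathrm{Bin}(K,q)<\nu\}=\alpha$. Put $c=2/\alpha$ and $q_*=(\nu+c\sqrt\nu)/K$. If $q_*<1$, Chebyshev's inequality gives
$$
\mathbb P\{\mathrm{Bin}(K,q_*)<\nu\}\le\frac{\nu+c\sqrt\nu}{c^2\nu}\le\alpha.
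$$
Thus $q\le q_*$ in all cases, and $q^\nu\le(\nu/K)^\nu e^{c\sqrt\nu}$.

**Lower bound in (5).** Fix a design with $W\le\alpha$ and a pair with $r+s=\nu$. Use the notation of Section S2, and put $\beta=(1-\alpha)^2/4$.

*Step 1.* We show that there are $x\ge r$ and $y\ge s$, with $x+y\le K+1$, such that
$$
\mathbb P(Z_{x,y}\in D)\ge\beta. \tag{S2}
$$
If $\nu=K$, take $(x,y)=(r,s)$. If $s=0$ or $r=0$, take $(K,0)$ or $(0,K)$ and apply Lemma S1.

Otherwise, for $r\le i\le K-s$, put
$$
u_i=\mathbb P(Z_{i,K-i}\in D_E),\qquad v_i=\mathbb P(Z_{i,K-i}\in D_T).
$$
Lemma S1 gives $u_i+v_i\ge1-\alpha$, $v_r\ge1-\alpha$ and $u_{K-s}\ge1-\alpha$. Let $i$ be the largest index at most $K-s-1$ with $v_i\ge(1-\alpha)/2$. Then $u_{i+1}\ge(1-\alpha)/2$.

Adding observations can only lower order statistics. So $Z_{i+1,K-i}$ is coordinatewise at most both $Z_{i,K-i}$ and $Z_{i+1,K-i-1}$. It therefore lies in each of $D_T$ and $D_E$ with probability at least $(1-\alpha)/2$. Both events are decreasing in the underlying uniform variables. Harris's inequality gives (S2) with $(x,y)=(i+1,K-i)$.

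*Step 2.* Let $M_E$ and $M_T$ be the largest coordinates of the two types in $Z_{x,y}$. Here and below, factors belonging to an absent type are omitted. A binomial probability is at most one, so (S1) gives $\ell_{x,r}(v)\le v^{-r}$. The density $\mathcal L$ of $Z_{x,y}$ relative to $Z_{r,s}$ thus satisfies
$$
\mathcal L\le M_E^{-r}M_T^{-s}.
$$

For $z>0$ and $w=z/\sqrt r$, the binomial Chernoff bound gives
$$
\mathbb P\{M_E\le(r/x)e^{-w}\}
=\mathbb P\{\mathrm{Bin}(x,(r/x)e^{-w})\ge r\}
\le\exp\{-r(w-1+e^{-w})\}.
$$
Since $e^{-w}\ge(2-w)/(2+w)$ and $w\le z$,
$$
r(w-1+e^{-w})\ge\frac{rw^2}{2+w}\ge\frac{z^2}{2+z}\ge z-2.
$$
The same argument applies to $M_T$. Choose $z=2+\log(4/\beta)$. Outside an event of probability at most $\beta/2$,
$$
\mathcal L\le\Bigl(\frac xr\Bigr)^r\Bigl(\frac ys\Bigr)^se^{z(\sqrt r+\sqrt s)}
\le\Bigl(\frac{K+1}\nu\Bigr)^\nu e^{z\sqrt{2\nu}}=:\mathcal L_*,
$$
where the second inequality uses the weighted arithmetic–geometric mean inequality. Combining this with (S2),
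$$
\frac\beta2\le\mathbb P(Z_{x,y}\in D,\ \mathcal L\le\mathcal L_*)\le\mathcal L_*\{1-F(r,s)\}.
$$
Because $(1+1/K)^\nu\le e$, we obtain
$$
1-F(r,s)\ge\frac\beta{2e}\Bigl(\frac\nu K\Bigr)^\nu e^{-z\sqrt{2\nu}}.
$$
Together with Lemma 1(d), this proves (5).

Finally, $t\log(1/t)$ has its unique maximum on $(0,1]$ at $t=1/e$, and $\max_\nu\nu\log(K/\nu)=K/e+O(1)$. The remaining assertions follow from (5). ∎

### S7 Proof of Proposition 2

**Design II**, with parameters $r,s\ge1$ and $u,v\in(0,1)$, has $n_j=jn$ for $j=1,\dots,4$.

- Analysis 1 applies the efficacy gate of level $u$.
- Analysis 2 applies the strict efficacy gate if at least $r$ arms have been dropped.
- Analysis 3 applies the toxicity gate of level $v$.
- Analysis 4 applies both strict gates if at least $r+s$ arms have been dropped.

There are no other requirements, and Assumption 1 holds.

At the configuration $(r',s')$, let $X\sim\mathrm{Bin}(r',1-u)$ and $Y\sim\mathrm{Bin}(s',1-v)$ be independent. Put $X'=X$ if $X<r$, and $X'=r'$ otherwise. As $n\to\infty$,
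$$
F(r',s')\to\mathbb P\{X'+Y<\min(r+s,\ r'+s')\}. \tag{S3}
$$

(a) Take $K=4$ and $r=s=1$. For $q\in(0,1)$, put $v=1-q$ and $u=1-q^2=v(1+q)$. The limits (S3) at $(4,0),(3,1),(2,2),(1,3),(0,4)$ are
$$
u^4,\qquad u^3,\qquad u^3,\qquad v^3(1+3q+3q^2),\qquad v^3(1+3q).
$$
Each is at most $u^3=v^3(1+q)^3$. Meanwhile,
$$
F(1,1)\to1-(1-u)(1-v)=1-(1-u)^{3/2}.
$$
Letting $u\uparrow\alpha^{1/3}$ proves the bound. At $\alpha=0.10$ it exceeds 0.607, whereas $\Psi_4(0.10)=0.1^{1/4}<0.563$.

For the entry $K=5$ in Table 1, take $r=s=1$, $u=0.54$ and $v=0.385$. The limits at $(5,0),(4,1),\dots,(0,5)$ are, to three decimals, 0.046, 0.085, 0.098, 0.096, 0.098 and 0.076. Also $F(1,1)\to0.7171$.

(b) Take $u=2t$ and $v=t$, with $t$ small. First let $r,s\ge1$ and use Design II.

If $r'+s'>r+s$, the event in (S3) requires two null arms to pass their own gates, so its probability is $O(t^2)$. If $r'+s'\le r+s$, a single $L_T$ arm passing analysis 3 is retained. A single $L_E$ arm passing analysis 1 survives analysis 2 exactly when $r'\le r$. The limit of $F(r',s')$ is therefore
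$$
\bigl(2r'\mathbf 1\{r'\le r\}+s'\bigr)t+O(t^2).
$$
The coefficient of $t$ is at most $r'\mathbf 1\{r'\le r\}+(r'+s')\le2r+s$, and it equals $2r+s$ only at $(r',s')=(r,s)$.

For the class $(\nu,0)$, use Design I with parameters $(\nu,2t,t)$. The limit of $F(r',s')$ is $(2r'+s')t+O(t^2)$ if $r'+s'\le\nu$, and $O(t^2)$ otherwise. The coefficient of $t$ is uniquely largest at $(\nu,0)$. Interchanging the endpoints handles $(0,\nu)$.

In each case, choosing $t$ small and then $n$ large makes the required class the unique maximizer. ∎
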